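# AN ALMOST EVERYWHERE ISERMANN THEOREM FOR FINITE-DIMENSIONAL ANALYTIC CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an abstract convex vector optimization problem on $\mathbb R^n$, ordered by any closed convex cone that admits a strictly positive functional. If the objective is polynomial, or real analytic with finite-dimensional range, then Lebesgue almost every efficient solution is properly efficient and satisfies an exact multiplier rule. No constraint qualification, closedness assumption or strict convexity is required. The proof needs only a symmetry condition on Bregman distances, and it gives a volume estimate independent of the number of criteria. For $n\ge2$ and countably many criteria built from affine functions and one differentiable convex loss, we show that the almost everywhere theorem holds for all such problems exactly when the loss satisfies this symmetry condition.

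*2020 Mathematics Subject Classification.* 90C29, 90C46, 28A75.

*Key words and phrases.* convex vector optimization, properly efficient solution, constraint qualification, Bregman distance, covering lemma.

## 1. Introduction

An efficient solution $a$ of a vector optimization problem solves the scalar problem of Corley ([6]), in which a weighted sum of the criteria is minimized over the feasible points that are no worse than $a$. This scalar problem never satisfies the Slater condition at an efficient point. Hence it may have no multiplier, and $a$ may fail to be properly efficient.

Isermann ([10]) proved that this failure does not occur in linear problems, and Boţ, Grad and Wanka ([4]) treated linear problems with general ordering cones. For abstract convex problems, Lee and Lee ([14]), building on Jeyakumar, Lee and Dinh ([11]), characterized efficiency by sequences of approximate multipliers. They recovered Isermann's conclusion at each point where a certain cone is closed. In their Example 5.1, which has a quadratic objective, the cone is closed at every efficient solution but one. This suggests asking whether the points where sequences are really needed are always exceptional.

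Several known results concern typical behavior. Arrow, Barankin and Blackwell ([1]) proved a density theorem for properly efficient values, but density gives no information on measure. Larman ([13]) showed that the relative boundaries of the faces of a convex body are negligible in its boundary. Drusvyatskiy and Lewis ([7]), Klemenc and Scagliotti ([12]), and Bolte, Hochart and Pauwels ([3]) obtained regularity for generic linear perturbations, weights and right-hand sides, respectively. These results do not answer our question. The right-hand sides of Corley's problems at efficient points are all degenerate, while the efficient points themselves may fill a set of positive volume. Moreover, for a general cone the efficient set need not be semialgebraic, even when the objective is quadratic.

Our aim is to prove Isermann's conclusion almost everywhere, for polynomial objectives on $\mathbb R^n$ and analytic objectives with finite-dimensional range, under every closed convex ordering cone with a strictly positive functional. The conclusion has content when the efficient set has positive volume, as often happens when there are more criteria than variables.

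The hypothesis we actually use is positivity of the symmetry coefficient of Bauschke, Bolte and Teboulle ([2]), uniformly over the scalarizations. For one function this is closely related to the engulfing property ([8]), and covering lemmas for its sections go back to Caffarelli and Gutiérrez ([5]). Our main tool is a covering lemma for arbitrarily many functions at once. It compares points by ratios of function values, as in Thompson's metric ([17]), and we apply it to the approximate Lagrangians of the sequential optimality condition. The final iteration is Widman's hole-filling argument ([18]).

Section 2 collects definitions and preliminary facts. Section 3 gives the volume estimate and the resulting optimality conditions. In Section 4 we extend Isermann's theorem and verify the closedness assumption of [14] almost everywhere under the closed cone constraint qualification. Section 5 contains examples and determines the differentiable convex losses for which the theorem holds.

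## 2. Preliminaries

Let $Y$ and $Z$ be Banach spaces with closed convex cones $K\subset Y$ and $T\subset Z$. Put
$$K^+=\{\mu\in Y^*:\mu\ge0\text{ on }K\},\qquad K^{+i}=\{\theta\in Y^*:\theta>0\text{ on }K\setminus\{0\}\}.$$
We assume throughout that $K^{+i}\ne\emptyset$, and study
$$\textbf{(ACVP)}\qquad\text{Minimize } f(x)\quad\text{subject to } g(x)\in-T.$$
Here $f:\mathbb R^n\to Y$ is differentiable and $K$-convex, that is, $\mu f$ is convex for each $\mu\in K^+$. The mapping $g:\mathbb R^n\to Z$ is continuous and $T$-convex, and $S$ is the feasible set.

A point $a\in S$ is *efficient* if $[f(S)-f(a)]\cap(-K)=\{0\}$. It is *properly efficient* if it minimizes $\theta f$ over $S$ for some $\theta\in K^{+i}$. This agrees with the definition by enlarged cones ([14, Proposition 2.2]). The two solution sets are denoted by $Eff$ and $PrEff$. We write $|A|$ for the Lebesgue outer measure of $A$, and $\sigma_A$ for its support function.

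The additional constraint in Corley's problem and its linearization define the sets
$$L(a)=\{x\in\mathbb R^n:f(x)-f(a)\in-K\},\qquad D(a)=\{d\in\mathbb R^n:f'(a)d\in-K\}.$$
The closedness assumption of [14, Proposition 4.1] concerns the cone
$$M(a)=\bigcup_{\lambda\in T^+}\operatorname{epi}(\lambda g)^*+\bigcup_{\mu\in K^+}\big[\operatorname{epi}(\mu f)^*+(0,(\mu f)(a))\big],$$
where $h^*$ is the conjugate of $h$. If $S\neq\emptyset$, the closure of the first union is $\operatorname{epi}\sigma_S$ ([11], [14, Lemma 2.1]). The *closed cone constraint qualification* requires that union to be closed.

**Definition 2.1.** For a differentiable convex function $h$, let
$$B_h(y,x)=h(y)-h(x)-\nabla h(x)\cdot(y-x).$$

(1) Given $\kappa\ge1$, we call $h$ *$\kappa$-symmetric* on a convex set $Q$ if
$$B_h(y,x)\le\kappa B_h(x,y)\qquad\text{for all }x,y\in Q.$$

(2) The mapping $f$ is *locally symmetric* if every point has a convex neighborhood on which all the functions $\mu f$, $\mu\in K^+$, are $\kappa$-symmetric with a common $\kappa$.

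Affine functions are $\kappa$-symmetric. The property is preserved, with the same $\kappa$, by nonnegative linear combinations and affine substitutions.

**Proposition 2.1.** (i) *Convex polynomials of degree at most $m$ are $\kappa$-symmetric on $\mathbb R^n$, with $\kappa$ depending only on $m$.*

(ii) *If $f$ is real analytic and takes its values in a finite-dimensional subspace of $Y$, then $f$ is locally symmetric.*

*Proof.* For smooth convex $h$, let $q(s)=\frac{d^2}{ds^2}h(x+s(y-x))\ge0$. Then
$$B_h(y,x)=\int_0^1(1-s)q(s)\,ds,\qquad B_h(x,y)=\int_0^1s\,q(s)\,ds.$$
Assertion (i) follows from the equivalence of norms on polynomials of bounded degree in one variable.

For (ii), restrict the functionals $\mu$ to the subspace and identify them with vectors of $\mathbb R^p$. The directional derivatives
$$F_j(x,v,\mu)=\partial_v^{\,j+2}(\mu f)(x),\qquad j\ge0,$$
are analytic in $(x,v,\mu)$. Fix $x_0$ and unit vectors $v_0,\mu_0$. The ring of analytic germs at $(x_0,v_0,\mu_0)$ is Noetherian, so some $F_N$, $N\ge1$, lies in the ideal generated by $F_0,\dots,F_{N-1}$. Thus $|F_N|\le A\max_{j<N}|F_j|$ near this point, for a constant $A$.

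Take $(x,v,\mu)$ close to $(x_0,v_0,\mu_0)$ with $h=\mu f$ convex, and let $y=x+\tau v$ with $\tau>0$ small. With $\|q\|=\max_{j<N}\max_{[0,1]}|q^{(j)}|$, we get $|q^{(N)}|\le A\tau\|q\|$. Hence the Taylor polynomial $P$ of $q$ at $0$ of degree $N-1$ satisfies $\|q-P\|\le A\tau\|q\|$. Also $\int_0^1s|P|\,ds\ge c_N\|P\|$ for some $c_N>0$. For $\tau$ below a bound depending only on $A$ and $N$, it follows that
$$\int_0^1s\,q\,ds\ge\frac{c_N}{2}\|q\|\ge c_N\int_0^1(1-s)q\,ds.$$
The pairs $(v_0,\mu_0)$ of unit vectors form a compact set. A finite covering gives one neighborhood of $x_0$ and one constant $\kappa$. □

We need two lemmas. The first is a standard theorem of the alternative.

**Lemma 2.1.** ([16, Theorem 21.3]) *Let $Q\subset\mathbb R^n$ be nonempty, compact and convex, and let $(h_i)_{i\in I}$ be finite convex functions on $\mathbb R^n$. If no point of $Q$ satisfies $h_i\le0$ for all $i$, then some finite nonnegative combination of the $h_i$ is positive on $Q$.*

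**Lemma 2.2.** *Put $\varepsilon=1/(24\kappa)$. Suppose that $h$ is nonnegative and $\kappa$-symmetric on the segment $[z,y]$, and that $h(y)\le4h(z)$. Then*
$$\tfrac12h(z)\le h(z+\varepsilon(y-z))\le2h(z).$$

*Proof.* Let $p(s)=h(z+s(y-z))$. The upper bound follows from convexity. Since $\frac12p'(\frac12)\le p(1)-p(\frac12)$ and $p(\frac12)\ge0$,
$$B_p(0,\tfrac12)=p(0)-p(\tfrac12)+\tfrac12p'(\tfrac12)\le p(0)+p(1)\le5p(0).$$
Therefore
$$p(\tfrac12)-p(0)-\tfrac12p'(0)=B_p(\tfrac12,0)\le5\kappa p(0),$$
so $p'(0)\ge-12\kappa p(0)$. Hence $p(\varepsilon)\ge p(0)+\varepsilon p'(0)\ge p(0)/2$. □

## 3. Optimality conditions

We begin with the covering lemma. Its constant does not depend on the number of functions.

**Lemma 3.1.** *Let $h_1,\dots,h_m$ be nonnegative and $\kappa$-symmetric on a compact convex set $Q\subset\mathbb R^n$. Put $e=\min_jh_j$, let $b>0$, and define*
$$A=\{x\in Q:\text{there is }z\in Q\text{ with }e(z)=b\text{ and }h_j(x)\le h_j(z)\text{ for all }j\}.$$
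*Then*
$$|A|\le(24\kappa)^n\,\big|\{w\in Q:b/2\le e(w)\le2b\}\big|.$$

*Proof.* Call two points $z,z'$ of $F=\{z\in Q:e(z)=b\}$ *close* if
$$\tfrac14\le h_j(z)/h_j(z')\le4\qquad\text{for all }j.$$
On $F$ the functions $h_j$ are bounded and at least $b$. So a subset of $F$ in which no two points are close has bounded cardinality. Choose a maximal such subset $\{z_1,\dots,z_N\}$, and put
$$P_i=\{y\in Q:h_j(y)\le4h_j(z_i)\text{ for all }j\}.$$
Every point of $F$ is close to some $z_i$. Hence $A\subset\bigcup_iP_i$.

Let $\varepsilon=1/(24\kappa)$ and $P_i'=z_i+\varepsilon(P_i-z_i)\subset Q$. By Lemma 2.2,
$$\tfrac12h_j(z_i)\le h_j(w)\le2h_j(z_i)\qquad\text{for }w\in P_i'\text{ and all }j.$$
Thus $b/2\le e\le2b$ on $P_i'$. The sets $P_i'$ are pairwise disjoint, because a common point of $P_i'$ and $P_k'$ would make $z_i$ and $z_k$ close. Since $|P_i|=\varepsilon^{-n}|P_i'|$, summing over $i$ proves the lemma. □

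The next theorem bounds the volume of the set where a linearized system has a nonzero solution while the original system allows only a short step.

**Theorem 3.1.** *Let $Q\subset\mathbb R^n$ be a closed cube of side $r$ with edges parallel to the axes. Let $\mathcal H$ be any family of differentiable convex functions on $\mathbb R^n$ that are $\kappa$-symmetric on $Q$. For $0\le t\le1$, let $X_t$ be the set of points $x\in Q$ such that*

(a) *some $d\ne0$ satisfies $\nabla h(x)\cdot d\le0$ for all $h\in\mathcal H$;*

(b) *every $y\in Q$ with $h(y)\le h(x)$ for all $h\in\mathcal H$ satisfies $\|y-x\|_\infty\le tr$.*

*Then*
$$|X_t|\le4n\,t^\gamma|Q|,\qquad\text{where }\ \gamma=\log_8\big(1+(24\kappa)^{-n}\big).$$
*In particular, $|X_0|=0$.*

*Proof.* We may assume that $Q=[0,1]^n$. The space is covered by the cone
$$\Gamma=\{d:|d_j|\le d_1\text{ for all }j\}$$
and its images under coordinate permutations and reflections, $2n$ cones in all. It suffices to bound by $2t^\gamma$ the part of $X_t$ where (a) holds with $d\in\Gamma$.

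Let $\mathcal C$ be the convex cone generated by $\mathcal H$ and the linear functions $\pm x_j-x_1$. Its members are $\kappa$-symmetric on $Q$. Define
$$W=\{x\in Q:\text{some }d\in\Gamma\text{ with }d_1=1\text{ has }\nabla h(x)\cdot d\le0\text{ for all }h\in\mathcal C\},$$
$$e(x)=\max\{y_1-x_1:y\in Q,\ h(y)\le h(x)\text{ for all }h\in\mathcal C\}\qquad(x\in Q).$$
The set $W$ is compact, since differentiable convex functions have continuous gradients. If $e(x)>0$ and $y$ attains the maximum, then the direction $(y-x)/(y_1-x_1)$ shows that $x\in W$. Thus
$$\{e>0\}\subset W.\tag{3.1}$$
The part of $X_t$ under consideration lies in $W\cap\{e\le t\}$. So we must estimate
$$V(t)=|W\cap\{e\le t\}|.$$

*Step 1. A sequential formula for $e$.* For $h\in\mathcal C$ put
$$\hat h(x)=h(x)-x_1-\min_{y\in Q}\,(h(y)-y_1).$$
This function is nonnegative and $\kappa$-symmetric on $Q$, and $\hat h\ge e$ there.

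Fix $x\in Q$ and $c>e(x)\ge0$. No $y\in Q$ satisfies both $y_1-x_1\ge c$ and $h(y)\le h(x)$ for all $h\in\mathcal C$. By Lemma 2.1, there are $\lambda\ge0$ and $h\in\mathcal C$ with
$$\lambda(c-y_1+x_1)+h(y)-h(x)>0\qquad\text{for all }y\in Q.$$
Taking $y=x$ gives $\lambda>0$, so we may assume that $\lambda=1$. Then $\hat h(x)<c$. We have shown that $e=\inf_{h\in\mathcal C}\hat h$.

Since $C(Q)$ is separable, we can choose a sequence $(\hat h_j)$ that is uniformly dense in $\{\hat h:h\in\mathcal C\}$. The continuous functions $e_m=\min_{j\le m}\hat h_j$ decrease pointwise to $e$. In particular, $e$ is Borel measurable.

*Step 2. A recursive inequality.* Fix $t>0$ and put
$$A_m=\{x\in W\cap[4t,1-4t]^n:e_m(x)<4t\}.$$
Let $x\in A_m$, and take $d$ as in the definition of $W$. For $0\le s\le4t$ we have $x-sd\in Q$, and convexity gives
$$\hat h_j(x-sd)\ge\hat h_j(x)+s\qquad\text{for all }j.$$
By continuity, some point $z=x-sd$ satisfies $e_m(z)=4t$. Moreover, $\hat h_j(x)\le\hat h_j(z)$ for all $j$. With $\Lambda=(24\kappa)^n$, Lemma 3.1 yields
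$$|A_m|\le\Lambda\,|\{2t\le e_m\le8t\}|.$$

The sets $A_m$ increase, and their union contains $W\cap\{e\le t\}$ except for a set of measure at most $8nt$. A point belonging to infinitely many of the sets on the right satisfies $2t\le e\le8t$, and lies in $W$ by (3.1). The reverse Fatou lemma therefore gives
$$V(t)\le8nt+\Lambda\big(V(8t)-V(t)\big).$$

*Step 3. Iteration.* Put $\beta=\Lambda/(1+\Lambda)=8^{-\gamma}$, so that $\beta\ge24/25$. Since $8n\le1+\Lambda$, we obtain
$$V(t)\le\beta V(8t)+t.$$
As $V(1)\le1$, induction gives
$$V(8^{-k})\le\beta^k\sum_{j=0}^k(8\beta)^{-j}\le\tfrac76\beta^k.$$
If $8^{-k-1}<t\le8^{-k}$, then $V(t)\le\frac{7}{6\beta}t^\gamma\le2t^\gamma$. The case $t=0$ follows by monotonicity. □

We do not claim that the exponent $\gamma$ is optimal. The case $t=0$ gives the Abadie constraint qualification for Corley's constraint at almost every point, efficient or not.

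**Theorem 3.2.** *If $f$ is locally symmetric, then for almost every $a\in\mathbb R^n$,*
$$D(a)=\operatorname{cl}\operatorname{cone}(L(a)-a).\tag{3.2}$$

*Proof.* Convexity gives the inclusion $\supset$ at every point. Cover $\mathbb R^n$ by countably many cubes, on each of which the functions $\mu f$, $\mu\in K^+$, have a common symmetry constant.

Let $P$ be a cone defined by finitely many inequalities $\ell_i\le0$, where the $\ell_i$ are linear with rational coefficients. On each cube apply Theorem 3.1 to
$$\{\mu f:\mu\in K^+\}\cup\{\ell_i\}.$$
Since $K$ is closed and convex, the functionals in $K^+$ determine both $L(a)$ and $D(a)$. Hence, for almost every $a$,
$$D(a)\cap P\ne\{0\}\quad\Longrightarrow\quad(L(a)-a)\cap P\ne\{0\}.$$
There are countably many such cones, so this holds for all of them outside one null set. Every ray lies in such cones of arbitrarily small aperture. This proves the inclusion $\subset$. □

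**Theorem 3.3.** *Let $f$ be locally symmetric, and let $a\in Eff\cap\operatorname{int}S$ satisfy (3.2). Put $N=\ker f'(a)$. Then every $\mu f$, $\mu\in K^+$, is constant on each translate of $N$, and for all $x$ near $a$,*
$$\{\nabla(\mu f)(x):\mu\in K^+\}=N^\perp.\tag{3.3}$$
*Consequently, for each such $x$ and each $\theta\in K^{+i}$, there is $\mu\in K^+$ with*
$$\nabla(\theta f)(x)+\nabla(\mu f)(x)=0.\tag{3.4}$$

*Proof.* By efficiency, $f=f(a)$ on $L(a)\cap S$. As $L(a)$ is convex and $a\in\operatorname{int}S$, we get $\operatorname{cone}(L(a)-a)\subset N$. Since $N\subset D(a)$, (3.2) shows that $D(a)=N$. A dense convex subset of a finite-dimensional space is the whole space, so also $\operatorname{cone}(L(a)-a)=N$.

Fix $d\in N$ and $\mu\in K^+$. The convex function $p(s)=\mu(f(a+sd)-f(a))$ vanishes near $0$, so it is nonnegative. Suppose that its zero interval has a finite endpoint $b$. Near $b$ the function $p$ is $\kappa$-symmetric for some $\kappa$. Choose $y$ near $b$ in the interior of the zero interval. Then choose $z$ outside that interval, so close to $b$ that $z+\varepsilon(y-z)$ belongs to it. Lemma 2.2 gives $0\ge p(z)/2>0$, a contradiction.

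Thus $\mu f$ is constant on $a+\mathbb Rd$. A finite convex function that is constant on a line is constant on every parallel line. This proves the first assertion.

Let $G(x)$ be the convex cone on the left of (3.3). We now know that $G(x)\subset N^\perp$ for all $x$. The negative polar of $G(a)$ is $D(a)=N$. Hence $G(a)$ is dense in $N^\perp$, and so equals $N^\perp$.

Choose finitely many $\mu_j\in K^+$ whose gradients $\nabla(\mu_jf)(a)$ are the vertices of a simplex that is a neighborhood of $0$ in $N^\perp$. By continuity the same holds at all $x$ near $a$. This gives (3.3). Finally, $-\nabla(\theta f)(x)\in N^\perp$, which gives (3.4). □

At such a point $a$, the sequences in [14, Theorem 3.1(iii)] can be taken constant, with zero errors and zero constraint multipliers.

## 4. Generalization of Isermann's result

**Theorem 4.1.** *If $f$ is locally symmetric, then*
$$|Eff\setminus\operatorname{int}PrEff|=0.$$
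*In particular, this holds if $f$ is polynomial, or is real analytic with finite-dimensional range, for every closed convex cone $K$ such that $K^{+i}\ne\emptyset$ and $f$ is $K$-convex.*

*Proof.* The boundary of the convex set $S$ is null. By Theorem 3.2, almost every efficient solution $a$ therefore satisfies the hypotheses of Theorem 3.3. Fix $\theta\in K^{+i}$. Every $x$ near $a$ is feasible and, by (3.4), minimizes $(\theta+\mu)f$ for some $\mu\in K^+$. Since $\theta+\mu\in K^{+i}$, we have $x\in PrEff$. The last assertion follows from Proposition 2.1. □

If $S$ has empty interior, we may restrict the problem to the affine hull of $S$. The theorem then holds with the Lebesgue measure and the interior of that affine space.

The closedness assumption of Lee and Lee also holds almost everywhere, provided that the original constraint is regular.

**Proposition 4.1.** *Suppose that $f$ is locally symmetric and that the closed cone constraint qualification holds. Then $M(a)$ is closed for almost every $a\in Eff$.*

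*Proof.* Let $a$ and $N$ be as in Theorem 3.3. A pair $(v,r)$ belongs to the second union in the definition of $M(a)$ exactly when some $\mu\in K^+$ satisfies
$$v\cdot x-r\le\mu(f(x)-f(a))\qquad\text{for all }x.$$
Taking $x\in a+N$ gives $v\in N^\perp$ and $r\ge v\cdot a$. Conversely, every such pair satisfies the inequality for some $\mu$, by (3.3) and convexity. Thus the second union is $\operatorname{epi}\sigma_{a+N}$.

Since $a\in\operatorname{int}S$, the exact formula for the conjugate of a sum ([16, Theorem 16.4]) gives
$$M(a)=\operatorname{epi}\sigma_S+\operatorname{epi}\sigma_{a+N}=\operatorname{epi}\sigma_{S\cap(a+N)}.$$
This set is closed. □

## 5. Examples

We first illustrate the exceptional set in Theorem 4.1.

**Example 5.1.** Let $\Omega\subset\mathbb R^n$ be a convex body. Take $S=\mathbb R^n$, let $Y=C(\Omega)$ have its usual order, and put $f(x)(\omega)=\|x-\omega\|^2$.

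Each point of $\Omega$ is the unique minimizer of one criterion, and each point outside $\Omega$ is dominated by its projection onto $\Omega$. So $Eff=\Omega$. The strictly positive functionals are the positive measures of full support, and $\theta f$ is minimized at the barycenter of $\theta$. So $PrEff=\operatorname{int}\Omega$. Thus a quadratic objective can have the boundary of any convex body as its exceptional set.

We now show that symmetry is the exact hypothesis for a natural class of problems. For a differentiable convex loss $\varphi:\mathbb R\to\mathbb R$, let $\mathcal C_n(\varphi)$ consist of the finite sums
$$\ell_0+\sum_jw_j\,\varphi\circ\ell_j,\qquad w_j\ge0,\quad\ell_j\text{ affine on }\mathbb R^n.$$

**Theorem 5.1.** *Let $n\ge2$, $Y=\ell^2$ and $K=\ell^2_+$. For a differentiable convex function $\varphi$, the following are equivalent:*

(i) *$\varphi$ is $\kappa$-symmetric on $\mathbb R$ for some $\kappa$.*

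(ii) *$|Eff\setminus PrEff|=0$ for every problem* **(ACVP)** *whose objective has all its coordinates in $\mathcal C_n(\varphi)$.*

*If* (i) *fails, then for each $\eta\in(0,1)$ there is such a problem for which $S$ is a full-dimensional polytope and $|Eff\setminus PrEff|>(1-\eta)|S|$.*

The proof uses a subdivision of triangles in the tradition of Perron trees and Nikodym sets ([9], [15]). Write points of the plane as $(u,v)$, and let $\Delta$ be the triangle with vertices $(0,0)$, $(0,1)$ and $(1,0)$.

**Lemma 5.1.** *For $\eta\in(0,1)$, there are a compact set $E\subset\operatorname{int}\Delta$ with $|E|>(1-\eta)|\Delta|$ and a continuous field $d=(1,\alpha)$ on $E$ with the following property. For all $z\in E$ and $y\in\Delta\setminus\{z\}$, there are affine functions $\ell_1,\dots,\ell_q$ such that $\ell_i(z)\le0$ for all $i$, $\ell_q(y)>0$, and for every $i$,*
$$x\in E,\quad\ell_j(x)\le0\ \ (j<i),\quad\ell_i(x)\ge0\quad\Longrightarrow\quad\nabla\ell_i\cdot d(x)<0.\tag{5.1}$$

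*Proof. Step 1. Construction.* A *cell* is a closed triangle with a vertical side, and its *apex* is the opposite vertex. Generation $k$ will consist of cells $\Delta_1,\dots,\Delta_N\subset\Delta$ with disjoint interiors and common horizontal width $w_k\le1$. There will be affine functions $m_0,\dots,m_N$ of $u$ such that the upper and lower sides of $\Delta_j$ lie on the graphs of $m_{j-1}$ and $m_j$.

We also construct a compact set $E_k$ in the union of the interiors of the cells, and a number $\rho_k>0$, such that for $(u,v)\in E_k\cap\Delta_j$,
$$v<m_i(u)-\rho_k\quad(i<j),\qquad v>m_i(u)+\rho_k\quad(i\ge j).\tag{5.2}$$
For $x\in E_k$, let $\alpha_k(x)$ be the slope of the line through $x$ and the apex of its cell. This function is continuous on $E_k$.

Start with the single cell $\Delta$ and a compact set $E_0\subset\operatorname{int}\Delta$ with $|E_0|>(1-\eta/2)|\Delta|$. Compactness gives $\rho_0$. Put $\tau_k=1/(k+k_0)$, where $k_0\ge2$ is so large that $2\sum_k\tau_k^2<\eta/2$.

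From each cell of generation $k$, remove the tip within horizontal distance $\tau_kw_k$ of its apex. This removes the fraction $\tau_k^2$ of its area. Divide both vertical sides of the remaining trapezoid into $J\ge2$ equal parts, join corresponding division points, and draw one diagonal in each thin trapezoid. List the resulting $2J$ cells from top to bottom, and concatenate these lists in the order of the old cells. The new width is $w_{k+1}=(1-\tau_k)w_k$. Choose a compact set $E_{k+1}\subset E_k$ in the union of the new interiors with
$$|E_k\setminus E_{k+1}|\le2\tau_k^2|\Delta|.$$

The lines joining corresponding points in $\Delta_j$ are graphs of convex combinations of $m_{j-1}$ and $m_j$. Each diagonal line differs from one of these by $O(1/J)$ on $[0,1]$. For large $J$, (5.2) therefore places each point of $E_{k+1}$ strictly on the required side of all new lines coming from other old cells. The same is true for the lines from its own old cell, since they do not cross inside the trapezoid. Compactness gives $\rho_{k+1}$.

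The lines defining $\alpha_k(x)$ and $\alpha_{k+1}(x)$ both join the vertical sides of one thin trapezoid. Their slopes differ by $O(1/J)$. So we can take $J$ large enough that also
$$|\alpha_{k+1}-\alpha_k|\le2^{-k-3}\min(\rho_0,\dots,\rho_k).$$
Put $E=\bigcap_kE_k$ and $\alpha=\lim_k\alpha_k$. Then $|E|>(1-\eta)|\Delta|$, the function $\alpha$ is continuous, and
$$|\alpha-\alpha_k|\le\rho_k/4\quad\text{on }E.\tag{5.3}$$
Since $\sum_k\tau_k=\infty$ and $J\ge2$, the widths and the vertical sides of the cells tend to zero.

*Step 2. Separating two points.* Fix $z\in E$. A cell with its apex on the left has the same right abscissa as the cells into which it is divided. If all but finitely many cells containing $z$ were of this kind, that abscissa would eventually be constant and would equal $u(z)$. This is impossible, as $z$ is interior to its cells. Hence infinitely many of them have their apex on the right. In the same way, infinitely many have it on the left.

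Suppose that $y$ lies in the wedge $\{m_j(u)\le v\le m_{j-1}(u)\}$ of every cell containing $z$. The two kinds of wedges give $u(y)\le u(z)$ and $u(y)\ge u(z)$. Since the vertical sides shrink to zero, $y=z$.

Thus, if $y\ne z$, some generation $k$ has $z\in\Delta_j$, with $y$ strictly above the graph of $m_{j-1}$ or strictly below that of $m_j$. The second case reduces to the first by reflecting $v$ and reversing the order of the cells. We treat the first, and write $\rho=\rho_k$.

*Step 3. The affine functions.* Put $b_i=v-m_i(u)+\rho$. Begin the list with $b_0$, which is negative on $E$. For $i=1,\dots,j-1$ we append convex combinations of $b_{i-1}$ and $b_i$, ending with $b_i$.

By (5.2), these functions are negative at the points of $E$ in cells after $\Delta_i$, including $z$. The function $b_{i-1}$, already listed, is positive at the points of $E$ in cells before $\Delta_i$. So (5.1) has to be checked only for $x=(u,v)\in E\cap\Delta_i$. Let $(u_0,v_0)$ be the apex of $\Delta_i$.

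If the apex is on the right, append only $b_i$. We have
$$\alpha_k(x)=m_i'-\frac{v-m_i(u)}{u_0-u}<m_i'-\rho.$$
By (5.3), $\nabla b_i\cdot d(x)=\alpha(x)-m_i'<0$.

If the apex is on the left, choose slopes $m_{i-1}'=s_0>s_1>\dots>s_r=m_i'$ with successive differences at most $\rho/2$. Append, in order,
$$v-v_0+\rho-s_\nu(u-u_0),\qquad\nu=1,\dots,r.$$
The same formula with $\nu=0$ gives $b_{i-1}$. If the function with index $\nu-1$ is nonpositive at $x$, then
$$\alpha_k(x)=\frac{v-v_0}{u-u_0}\le s_{\nu-1}-\rho\le s_\nu-\rho/2.$$
By (5.3), $\alpha(x)<s_\nu$, as required.

The completed list ends with $b_{j-1}$, which is positive at $y$. □

*Proof of Theorem 5.1.* If (i) holds, all coordinates of $f$ are $\kappa$-symmetric, and hence so is every $\mu f$, $\mu\in K^+$. Theorem 4.1 gives (ii).

Suppose that (i) fails. We claim that for any $R,\delta,\sigma,\Lambda>0$ there is $\psi\in\mathcal C_1(\varphi)$ with
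$$\psi(-R)=\psi'(-R)=0,\qquad\psi'(0)\le\sigma,\qquad\psi'(\delta)=\Lambda.\tag{5.4}$$
Indeed, for any $\kappa$, an affine substitution in $\varphi$ gives a function $\psi$ with $B_\psi(-R,\delta)>\kappa B_\psi(\delta,-R)$. Subtract its tangent at $-R$. Then
$$(R+\delta)\psi'(\delta)\ge B_\psi(-R,\delta)>\kappa\psi(\delta)\ge\kappa\delta\psi'(0)\ge0.$$
Taking $\kappa$ large and rescaling proves the claim. Such a function is nonnegative, and is nondecreasing on $[-R,\infty)$.

Let $n=2$, and take $E$ and $d$ from Lemma 5.1. Fix $z\in E$ and $y\in\Delta\setminus\{z\}$, with the corresponding functions $\ell_1,\dots,\ell_q$. Choose $R$ bounding all $|\ell_i|$ on $\Delta$ and all $|\nabla\ell_i\cdot d|$ on $E$. By (5.1) and compactness, there is $\delta\in(0,\ell_q(y)/2)$ such that
$$x\in E,\quad\ell_j(x)\le\delta\ \ (j<i),\quad\ell_i(x)\ge0\quad\Longrightarrow\quad\nabla\ell_i\cdot d(x)\le-\delta.\tag{5.5}$$
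Put $\sigma=1/(2qR)$. Choose $\psi_q,\dots,\psi_1$, in this order, satisfying (5.4) with constants $\Lambda_i$ such that
$$\delta\Lambda_i\ge2+R\sum_{j>i}\psi_j'(R).$$
Define
$$H=-u+\sum_{i=1}^q\psi_i\circ\ell_i\in\mathcal C_2(\varphi).$$
Then $H(z)\le q\sigma R=\frac12$, whereas $H(y)\ge-1+\delta\Lambda_q\ge1$.

Let $x\in E$, and let $i$ be the first index with $\ell_i(x)>\delta$. Put $i=q+1$ if there is none. Consider the terms $\psi_j'(\ell_j(x))\,\nabla\ell_j\cdot d(x)$. For $j<i$, the term is at most $\sigma R$ if $\ell_j(x)<0$, and is nonpositive otherwise by (5.5). If $i\le q$, the remaining terms have sum at most
$$-\delta\Lambda_i+R\sum_{j>i}\psi_j'(R)<0.$$
Hence $\nabla H\cdot d\le-\frac12$ on all of $E$.

The inequality $H(y)>H(z)$ is an open condition on $(z,y)$. By the Lindelöf property, countably many of these functions $H_1,H_2,\dots$ suffice for all pairs $z\in E$, $y\in\Delta\setminus\{z\}$. Choose $c_k>0$ with
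$$\sum_kc_k\max_{\|x\|\le k}\big(|H_k(x)|+\|\nabla H_k(x)\|\big)<\infty.$$
Then $f=(c_kH_k)_k$ is a continuously differentiable $K$-convex mapping into $\ell^2$.

Take $S=\Delta$. Every $z\in E$ is efficient, since each other feasible point is worse in some coordinate. For every $\theta\in K^{+i}$ we have $\nabla(\theta f)(z)\cdot d(z)<0$. As $z\in\operatorname{int}S$, it is not properly efficient.

For $n>2$, take $S=\Delta\times[0,1]^{n-2}$ and let $f$ be independent of the added variables. □

**Example 5.2.** The loss $|t|^p$, $1<p<\infty$, satisfies (i). Indeed, the ratio $B(y,x)/B(x,y)$ is homogeneous of degree zero, is continuous off the diagonal, and tends to $1$ at the nonzero points of the diagonal. Thus the almost everywhere theorem holds for countably many $\ell^p$ regression criteria with a fixed $p$.

For the Huber loss and the logistic loss $\log(1+e^t)$, we have $B(t,0)/B(0,t)\to\infty$ as $t\to\infty$. For $e^t$, the reciprocal ratio tends to infinity. By Theorem 5.1, the almost everywhere theorem fails for each of these three losses.

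**Example 5.3.** For large $m$, a positive multiple of $(t+R)^{2m}$ satisfies (5.4). The functions $H_k$ above can therefore be chosen to be convex polynomials. If the $c_k$ decrease fast enough for uniform convergence on complex balls, then $f$ is real analytic into $\ell^2$.

On the other hand, any sequence of convex polynomials of bounded degree, suitably scaled, defines a polynomial mapping into $\ell^2$, to which Theorem 4.1 applies. Hence neither the common degree bound for polynomial criteria nor the finite-dimensional range for analytic objectives can be omitted.
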